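# ListLDS: How many linear dynamical systems can explain one corrupted trajectory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single trajectory of a stable linear dynamical system in which an adversary has replaced an $\epsilon$-fraction of the states. We ask for the shortest list that contains the $n\times n$ system matrix up to a Frobenius error independent of $n$. For $\epsilon<1/2$, the answer is exactly $\lfloor 1/(1-2\epsilon)\rfloor$. For every $\epsilon\in(1/2,1)$, it is $n^{(1/4+o(1))n^2}$. We then identify a class of *rigid* systems for which the answer is exactly $2\lfloor 1/(1-\epsilon)\rfloor$ for all $\epsilon\in[1/4,1)$, even when the data contain no clean transition. A small random perturbation makes any well-conditioned system rigid. Both exact list sizes are attained in polynomial time from $O(n^2\log^2n)$ states.

## 1 Introduction

When only an $\alpha$-fraction of an i.i.d. sample is clean, the outliers can imitate other distributions from the model. For $\alpha\le1/2$, no single estimate is reliable. List-decodable estimation asks instead for a few candidates, one of which is accurate. For estimating a mean, about $1/\alpha$ candidates are necessary and sufficient (Charikar et al., 2017), because each rival explanation needs its own share of the sample. In a time series, rival explanations can share observations.

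**Learning linear dynamical systems (LDS).** Consider
$$x_{t+1}=A^*x_t+\eta_{t+1},\qquad x_0=0,\qquad \eta_t\overset{i.i.d.}{\sim}\mathcal N(0,I_n),\qquad n\ge2. \tag{1.1}$$
Ruwanpathirana and Tyagi (2026) study the estimation of $A^*$ when a small fraction of the states is corrupted. Their trimmed objective weights a transition by $z_tz_{t+1}$, where $z_t$ indicates that state $t$ is retained, so one outlier removes two transitions. One of their experiments flips the signs of some states. Flipping *every other* state turns a trajectory of $A^*$ into an exact trajectory of $-A^*$. These two observations lead to our question: how many very different systems can explain the same corrupted trajectory, and can the dynamics be learned once every transition is destroyed?

**Our setting.** An adversary sees $(x_t)_{t=1}^T$ and replaces the states in a set $\mathcal S$ with $|\mathcal S|\le\epsilon T$. We observe the result $(\tilde x_t)_{t=1}^T$. An *$(L,R)$-decoder* for a class of systems returns at most $L$ matrices. For every system in the class and every adversary, one of them must be within Frobenius distance $R$ of $A^*$ with probability at least $1-1/T$. Our classes have diameter of order $\sqrt n$, and we require $R$ to be independent of $n$ and $T$.

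### 1.1 Our contributions

We determine the smallest possible $L$.

| | $\epsilon<1/4$ | $1/4\le\epsilon<1/2$ | $1/2<\epsilon<1$ |
|---|---|---|---|
| Stable systems | $1$ | $\lfloor 1/(1-2\epsilon)\rfloor$ | $n^{(1/4+o(1))n^2}$ |
| Rigid systems | $1$ | $2$ | $2\lfloor1/(1-\epsilon)\rfloor$ |

1. Section 2 gives a polynomial-time decoder. Its main ingredient is a semidefinite program (SDP) that recovers a rigid $A^*$, up to sign, from approximate moments of $(x_t,x_{t+k})$ at a single lag $k$.
2. Theorems 1–3 prove the upper and lower bounds in the table. In the entries that do not depend on $n$, any shorter list incurs error of order $\sqrt n$.
3. Theorem 4 shows that a Gaussian perturbation of any well-conditioned system is rigid, with constants independent of $n$.

### 1.2 Related work

**Learning from corrupted states.** The bound of Ruwanpathirana and Tyagi (2026) has a contamination term $\sqrt{n\epsilon}$, up to logarithms, and requires $\epsilon$ below the inverse square of the sparsity of $A^*$. Yang and Sandberg (2026) prove consistency given an asymptotically clean subsample. Chen et al. (2022) filter a known system from corrupted measurements. Kim and Lavaei (2026) consider attacks on the process noise. The threshold $1/4$ appears as a breakdown point for autocovariance estimation in Ma and Genton (2000). We know of no earlier list-decoding guarantee for (1.1).

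**List-decodable estimation.** Results for i.i.d. inliers cover means (Charikar et al., 2017; Diakonikolas et al., 2021), regression (Karmalkar et al., 2019) and covariances (Ivkov and Kothari, 2022). We use a known mean estimator as a subroutine. Shortening a list by bounding overlaps is also standard in this literature. Applied to consecutive pairs, these methods may have no inliers once $\epsilon\ge1/2$.

**Aliasing and irreducibility.** Subsampling an autoregression can destroy identifiability (Palm and Nijman, 1984). Gong et al. (2015) restore it using non-Gaussian noise, whereas we use the known noise covariance. Our rigidity condition is a spectral gap of the kind that defines quantum expanders (Hastings, 2007). That some matrices are far from all reducible ones goes back to von Neumann (1942) and Herrero and Szarek (1986). We need such a statement for *powers* of a randomly perturbed matrix. The use of Gaussian noise to control determinants follows Śniady (2002).

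### 1.3 Notation

We write $\|\cdot\|$ for the spectral norm. We write $\|\cdot\|_F$ for the Euclidean norm of a vector, a matrix or a pair of matrices. A contraction is a matrix with $\|X\|\le1$. Let $[X,Y]=XY-YX$ and $d_\pm(A,B)=\min\{\|A-B\|_F,\|A+B\|_F\}$. Projections and distances use $\|\cdot\|_F$ unless stated otherwise. Constants $c,C$ may depend on the fixed parameters of a statement, but never on $n$, $T$ or $A^*$.

## 2 List decoding by root extraction and trimmed squares

For stable $A$, define the stationary covariance and the lag-one autocorrelation by
$$\Gamma=\sum_{i\ge0}A^i(A^i)^\top,\qquad K=\Gamma^{-1/2}A\Gamma^{1/2}.$$
The Lyapunov equation $\Gamma=A\Gamma A^\top+I$ becomes
$$KK^\top=I-\Gamma^{-1}. \tag{2.1}$$
Conversely, any $K$ with $\|K\|<1$ defines $\Gamma$ through (2.1), and hence a stable system $A(K)=\Gamma^{1/2}K\Gamma^{-1/2}$. This is the parametrization of Ansley and Kohn (1986). It satisfies $A(-K)=-A(K)$. For $\gamma\in(0,1/2]$, let
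$$\mathcal A_\gamma=\{A(K):\|K\|\le1-\gamma\},\qquad 
\mathcal W_\gamma=\{A(K):\text{all singular values of }K\text{ lie in }[\gamma,1-\gamma]\}.$$

We work with the lifted observations and their stationary means,
$$Z_{t,k}=(x_tx_t^\top,\;x_{t+k}x_t^\top),\qquad \mu_k(A)=(\Gamma,\;A^k\Gamma).$$
Let $\tilde Z_{t,k}$ be the corrupted version of $Z_{t,k}$. If a constant fraction of the pairs at lag $k$ is clean, the procedure `Means` of Lemma 2 returns a bounded list containing an approximation of $\mu_k(A^*)$.

**Root extraction.** The mean $\mu_k(A)$ determines $M=K^k$ and $D=KK^\top$. The matrix $M$ may have exponentially many $k$-th roots. However, $K$ commutes with $M$, and $D^{-1}K=K^{-\top}$ commutes with $M^\top$. So $K$ lies in the kernel of the *linear* map
$$\mathcal T(X)=\big([X,M],\ [D^{-1}X,M^\top]\big). \tag{2.2}$$
Given an estimate $(\hat\Gamma,\hat Y)$ of $\mu_k(A)$, the procedure `Root` does the following.

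1. Project $\hat\Gamma$ onto the symmetric matrices with spectrum in $[(1-\gamma^2)^{-1},\gamma^{-1}]$. Set $\hat D=I-\hat\Gamma^{-1}$. Let $\hat M$ be the projection of $\hat\Gamma^{-1/2}\hat Y\hat\Gamma^{-1/2}$ onto the contractions. Define $\hat{\mathcal T}$ from $(\hat M,\hat D)$ as in (2.2).
2. Over random matrices $X$, solve
$$\min\ \mathbb E\|\hat{\mathcal T}(X)\|_F^2\quad\text{s.t.}\quad \mathbb E XX^\top\preceq I,\quad \mathbb EX^\top X\preceq I,\quad \mathbb E\|X\|_F^2\ge\gamma^2n. \tag{P1}$$
This is an SDP in $\Psi=\mathbb E\,\mathrm{vec}(X)\mathrm{vec}(X)^\top$.
3. Let $V$ be a unit top eigenvector of $\Psi$, viewed as a matrix. Clip the singular values of $(\operatorname{Tr}\hat D)^{1/2}V$ to $[\gamma,1-\gamma]$ to get $\hat K$. Return $A(\hat K)$.

**Remark 1.** A bottom singular vector of $\hat{\mathcal T}$ would not suffice, since an error of constant Frobenius norm can create low-rank null vectors. The matrix constraints in (P1) exclude these. Constraints of this form are used by Naor et al. (2013).

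**Trimming over several lags.** Given a finite set $\mathcal H$ of candidates, let $\Pi_k$ project onto the span of $\{\mu_k(B):B\in\mathcal H\}$. Define
$$Q(B)=\min_{\substack{z\in\{0,1\}^T\\ \sum_tz_t\ge(1-\epsilon)T}}\ \frac1T\sum_{k=1}^{\ell}\sum_{t=1}^{T-k}z_tz_{t+k}\big\|\Pi_k\big(\tilde Z_{t,k}-\mu_k(B)\big)\big\|_F^2. \tag{P2}$$
This extends the product weights of Ruwanpathirana and Tyagi (2026) to $\ell$ lags. Dynamic programming over the last $\ell$ entries of $z$ and its running sum solves (P2) exactly in $O(\ell2^\ell T^2)$ operations.

**Algorithm 1.** The constants $Q_0,R_1,R_2$ are chosen in Appendix B.

1. *Generate candidates.* Run `Means` on $(\tilde Z_{t,k})_t$ for each $k\le\ell$, and process each output $(\hat\Gamma,\hat Y)$.
   - In **general mode** ($\ell=1$), project $\hat\Gamma$ onto the symmetric matrices with spectrum in $[1,\gamma^{-1}]$. Project $\hat\Gamma^{-1/2}\hat Y\hat\Gamma^{-1/2}$ onto $\{\|K\|\le1-\gamma\}$, and add the corresponding system to $\mathcal H$.
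   - In **rigid mode**, add $\pm$`Root`$(\hat\Gamma,\hat Y)$ to $\mathcal H$.
2. *Trim.* Keep the candidates with $Q(B)\le Q_0$.
3. *Prune.*
   - In general mode, return a maximal subset whose values of $\mu_1$ are pairwise more than $R_1$ apart.
   - In rigid mode, discard $B$ if some $B'\in\mathcal H$ and $k\le\ell$ satisfy $\|\mu_k(B)-\mu_k(B')\|_F\le R_1$ and $d_\pm(B,B')>R_2$. Take a maximal subset of the rest with pairwise $d_\pm>R_2$. Return its members with both signs.

Running times count arithmetic operations. Inverse-polynomial accuracy in the SDP and the spectral computations suffices.

## 3 Optimal list sizes

**Assumption 1 (Stability).** $A^*\in\mathcal A_\gamma$.

If $J(A^*)=\sum_i\|(A^*)^i\|\le J$, then $\|\Gamma\|\le J^2$, and Assumption 1 holds with $\gamma=1/(2J^2)$. Next, define
$$g(M)=\min\Big\{\big(\|[X,M]\|_F^2+\|[X,M^\top]\|_F^2\big)^{1/2}:\ \operatorname{Tr}X=0,\ \|X\|_F=1\Big\}.$$

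**Assumption 2 (Rigidity).** $A^*$ belongs to $\mathcal R_{\gamma,\ell}=\{A(K)\in\mathcal W_\gamma: g(K^k)\ge\gamma\text{ for }1\le k\le\ell\}$.

Informally, the subsampled processes have no approximate linear symmetry other than $x\mapsto\pm x$.

In Theorems 1–3, $\epsilon$ and $\gamma$ are fixed and known, and $T\ge C_0n^2\log^2n$ for a suitable $C_0=C_0(\epsilon,\gamma)$. We say that *$L$ candidates are necessary* for a class if the following holds for all large $n$ and all such $T$ divisible by $2L$. For every estimator returning fewer than $L$ matrices, some system in the class and some adversary with a deterministic $\mathcal S$ force all outputs to be at distance at least $c\sqrt n$ from $A^*$, with probability at least $1/(2L)$.

**Theorem 1.** *Let $\epsilon<1/2$ and $L=\lfloor1/(1-2\epsilon)\rfloor$.*

*(a) Algorithm 1 in general mode is a polynomial-time $(L,R)$-decoder for $\mathcal A_\gamma$, with $R=R(\epsilon,\gamma)$.*

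*(b) For $\mathcal A_\gamma$, $L$ candidates are necessary.*

**Theorem 2.** *Let $1/2<\epsilon<1$ and fix $R>0$.*

*(a) There is an $(L,R)$-decoder for $\mathcal A_\gamma$ with $L\le n^{n^2/4}e^{Cn^2}$.*

*(b) For even $T$, every such decoder has $L\ge n^{n^2/4}e^{-Cn^2}$, even if it only has to succeed with probability $1/2$.*

Covering $\mathcal A_\gamma$ without any data takes $n^{n^2/2}e^{O(n^2)}$ balls of radius $R$. Thus, beyond $\epsilon=1/2$, asymptotically half of the bits of $A^*$ are lost in the worst case, whatever the value of $\epsilon$.

**Theorem 3.** *Let $\epsilon\in(0,1)$, and put*
$$m=\Big\lfloor\frac1{1-\epsilon}\Big\rfloor,\qquad \beta=(m+1)(1-\epsilon)-1>0,\qquad \ell=\lceil(m+1)^2/\beta\rceil .$$

*(a) Algorithm 1 in rigid mode is a polynomial-time $(2m,R)$-decoder for $\mathcal R_{\gamma,\ell}$, with $R=R(\epsilon,\gamma)$. Its list consists of at most $m$ pairs $\pm B$.*

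*(b) If $\epsilon\ge1/4$ and $\gamma\le\gamma_0(\epsilon)$, then $2m$ candidates are necessary for $\mathcal R_{\gamma,\ell}$.*

In particular, for $\epsilon<1/2$ the sign is the only ambiguity of a rigid system.

**Theorem 4.** *For every $\sigma\in(0,1/8]$ and $\ell\ge1$ there are $\gamma,c,n_0>0$ with the following property. Let $n\ge n_0$, let $K_0$ have singular values in $[4\sigma,1-4\sigma]$, and let $G$ have i.i.d. $\mathcal N(0,1)$ entries. Then*
$$\mathbb P\Big(A\big(K_0+\sigma G/\sqrt n\big)\in\mathcal R_{\gamma,\ell}\Big)\ge1-e^{-cn}.$$

**Remark 2.** Theorems 1(b) and 3(b) use deterministic outlier locations, so they also apply to the oblivious adversary of Ruwanpathirana and Tyagi (2026). Theorem 2(b) uses data-dependent locations. The hard instances for Theorem 1 lie in $\mathcal W_\gamma$, so good conditioning cannot replace rigidity.

**Remark 3.** We have not optimized $R$ or $\gamma$. We do not determine the worst-case list size at exactly $\epsilon=1/2$, and Theorem 4 does not cover nearly singular $K_0$.

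The proofs are in Appendices B–D and proceed as follows.

1. The clean lifted observations have bounded empirical covariance (Lemma 3), and some short lag has many clean pairs. `Root` converts the moments at that lag into $\pm A^*$ (Lemma 4).
2. Distant candidates share few retained transitions. Distant rigid candidates share few retained *states*, unless they are close up to sign. Counting gives the two list sizes.
3. The lower bounds interleave systems that agree on a subsampled trajectory. Theorem 2 follows from volume estimates.
4. For Theorem 4, a determinant bound controls all monic matrix polynomials in $K$ (Lemma 5). This shows that $K^k$ nearly commutes with no nontrivial projection or complex structure (Lemmas 6 and 7). Cheeger's inequality then gives the gap.

## Appendix A. Technical tools

We use the following standard facts.

**(F1) Nets and volumes.** A subset of the unit ball of a $d$-dimensional normed space has an $\omega$-net of size at most $(3/\omega)^d$ for $\omega\le1$. A Euclidean ball of fixed radius in $\mathbb R^d$ has volume $d^{-d/2}e^{O(d)}$. Under $\mathcal N(b,s^2I_d)$, every ball of radius $\rho$ has mass at most $(\sqrt e\,\rho/(s\sqrt d))^d$.

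**(F2) Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq bI$. For $u\ge2e\|\sum\mathbb EY_i\|$, we have $\mathbb P(\|\sum Y_i\|\ge u)\le d\,2^{-u/b}$.

**(F3) Cheeger's inequality** (Sinclair and Jerrum, 1989). Suppose a weighted graph on $n$ vertices has degrees at most $d$, and every set of $r\le n/2$ vertices has cut weight at least $\phi r$. Then $\sum_{i<j}w_{ij}(a_i-a_j)^2\ge\frac{\phi^2}{2d}\sum_ia_i^2$ whenever $\sum_ia_i=0$.

**Lemma 1.** *On $\mathcal A_\gamma$, we have $I\preceq\Gamma\preceq\gamma^{-1}I$ and $\|A^i\|\le C(1-\gamma)^i$. The distances $\|A-A'\|_F$, $\|K-K'\|_F$ and $\|\mu_1(A)-\mu_1(A')\|_F$ agree up to constant factors. Each $\mu_k$, $k\le\ell$, is $C$-Lipschitz.*

*Proof.* The first two claims follow from (2.1) and $A^i=\Gamma^{1/2}K^i\Gamma^{-1/2}$. Products of spectrally bounded matrices are Lipschitz in $\|\cdot\|_F$, as are Lipschitz scalar functions of symmetric matrices. Apply this to (2.1), to the geometrically convergent series for $\Gamma$, and to the formulas $A=\Gamma^{1/2}K\Gamma^{-1/2}$ and $K=\Gamma^{-1/2}(A\Gamma)\Gamma^{-1/2}$. ∎

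The next lemma is a weak form of a result of Charikar et al. (2017). We include a proof based on the subspace filter of Diakonikolas et al. (2021).

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be vectors. Suppose that an unknown set $\mathcal G$ of at least $\alpha N$ indices satisfies $\sum_{t\in\mathcal G}(Z_t-\mu)(Z_t-\mu)^\top\preceq\lambda NI$. Given $\alpha$ and $\lambda$, a polynomial-time procedure `Means` returns at most $2/\alpha$ vectors, one of which is within $C(\alpha,\lambda)$ of $\mu$.*

*Proof.* Put $p=\lceil4/\alpha\rceil$, padding with zeros so that the dimension is at least $p$. Start with weights $w_t=1$. Let $E$ be a top $p$-dimensional eigenspace of $\Sigma=N^{-1}\sum_tw_tZ_tZ_t^\top$. While the $p$-th eigenvalue exceeds $p\lambda$, set $s_t=\|(\Sigma|_E)^{-1/2}\Pi_EZ_t\|_F^2$ and multiply each $w_t$ by $1-s_t/\max_{u:w_u>0}s_u$. There are at most $N$ rounds.

In each round, $N^{-1}\sum_tw_ts_t=p$. The contribution of $\mathcal G$ to $\Sigma$ is a rank-one mean term bounded by $\Sigma$, plus a centered term bounded by $\lambda I$. Hence $N^{-1}\sum_{\mathcal G}w_ts_t\le2$. So at most a $2/p$ fraction of all removed weight comes from $\mathcal G$, which retains weight at least $\alpha N/2$.

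At termination, the weighted mean $\bar\mu$ of $\mathcal G$ satisfies $\|\bar\mu-\mu\|_F^2\le2\lambda/\alpha$ and $\|\Pi_{E^\perp}\bar\mu\|_F^2\le\rho^2:=2p\lambda/\alpha$. By Markov's inequality, at least $\alpha N/2$ of the points $\Pi_EZ_t$ lie within $\rho$ of $\Pi_E\mu$. Consider the projected points that have at least $\alpha N/2$ projected points within distance $2\rho$. Return a maximal subset of these with pairwise distances above $4\rho$. It has at most $2/\alpha$ elements, and one is within $5\rho$ of $\Pi_E\mu$. ∎

## Appendix B. Proofs of the upper bounds

We use two lemmas, proved at the end of this appendix.

**Lemma 3.** *There is $\lambda=\lambda(\gamma,\ell)$ such that, under Assumption 1, with probability at least $1-1/T$,*
$$\sum_{t\le T-k}\langle H,Z_{t,k}-\mu_k(A^*)\rangle^2\le\lambda(T-k)\|H\|_F^2\qquad\text{for all }H\text{ and all }k\le\ell.$$

**Lemma 4.** *Let $A\in\mathcal R_{\gamma,\ell}$ and $k\le\ell$. If the input of `Root` is within $\delta$ of $\mu_k(A)$, then its output $\hat A$ satisfies $d_\pm(\hat A,A)\le C\delta$. Moreover,*
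$$d_\pm(A,B)\le C\|\mu_k(A)-\mu_k(B)\|_F\qquad\text{for every }B\in\mathcal W_\gamma. \tag{B.1}$$

We work on the event of Lemma 3. Its inequality persists when the sum is restricted to the clean pairs, however the adversary selects them.

**A good candidate exists.** In general mode, at least $(1-2\epsilon)T-1$ transitions are clean. Apply Lemma 2 with $\alpha=(1-2\epsilon)/2$, followed by the Lipschitz bounds in the proof of Lemma 1.

In rigid mode, at most $T/\ell$ gaps between successive clean times exceed $\ell$. Since $\beta\le1-\epsilon$, we have $\ell\ge4/(1-\epsilon)$. So some lag $k\le\ell$ has at least $(1-\epsilon)T/(2\ell)$ clean pairs. Apply Lemma 2 with $\alpha=(1-\epsilon)/(2\ell)$, followed by Lemma 4.

In both modes, $|\mathcal H|\le C$, and some $B_0\in\mathcal H$ has $\|B_0-A^*\|_F\le R_0$ for a constant $R_0$. Taking $z$ to be the indicator of the clean times gives
$$Q(B_0)\le\ell\,(2\lambda|\mathcal H|+CR_0^2).$$
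Let $Q_0$ be a constant upper bound for the right side. Then $B_0$ survives trimming.

**Overlaps.** Let $B,B'$ survive trimming, with minimizers $z,z'$ in (P2). A pair $(t,t+k)$ retained by both contributes at least $\frac12\|\mu_k(B)-\mu_k(B')\|_F^2$ to $TQ(B)+TQ(B')$. Therefore
$$\#\{t:z_tz_{t+k}z'_tz'_{t+k}=1\}\le\frac{4Q_0T}{\|\mu_k(B)-\mu_k(B')\|_F^2}. \tag{B.2}$$

**Proof of Theorem 1(a).** Each survivor retains at least $(1-2\epsilon)T-1$ transitions. If $L+1$ matrices were returned, inclusion–exclusion and (B.2) would give
$$T\ge(L+1)\big((1-2\epsilon)T-1\big)-\binom{L+1}2\frac{4Q_0T}{R_1^2}.$$
Since $(L+1)(1-2\epsilon)>1$, this is false for large constants $R_1$ and $C_0$. By maximality and Lemma 1, some output is within $R_0+CR_1$ of $A^*$. ∎

**Proof of Theorem 3(a).** Suppose that $\|\mu_k(B_0)-\mu_k(B')\|_F\le R_1$ for some $B'\in\mathcal H$ and $k\le\ell$. Lemma 1 and (B.1), applied to $A^*$, give $d_\pm(B_0,B')\le C(R_0+R_1)$. Take $R_2$ to be this bound. Then $B_0$ is not discarded, and some output is within $R_0+R_2$ of $A^*$.

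Any two members of the selected subset satisfy $\|\mu_k(B)-\mu_k(B')\|_F>R_1$ for *every* $k\le\ell$. Consider the times retained by both. At most $T/\ell$ gaps between successive such times exceed $\ell$, and (B.2) counts the other gaps. So there are at most $1+T/\ell+4\ell Q_0T/R_1^2$ such times. If $m+1$ members were selected, then
$$\beta T\le\binom{m+1}2\Big(1+\frac T\ell+\frac{4\ell Q_0T}{R_1^2}\Big).$$
Since $\binom{m+1}2/\ell<\beta/2$, this is false for large $R_1$ and $C_0$. ∎

**Proof of Theorem 2(a).** Apply `Means` to $(\tilde x_t\tilde x_t^\top)_{t<T}$. By (2.1), we obtain boundedly many symmetric matrices $\hat D$, one of which is within $C$ of $KK^\top$. By Lemma 1, it suffices to cover
$$\mathcal F=\{K:\|K\|\le1-\gamma,\ \|KK^\top-\hat D\|_F\le C\}$$
at a small constant radius $r\le1$.

Take a maximal $r$-separated subset of $\mathcal F$, of size $N$. To each matrix in the disjoint balls of radius $r/2$ around its points, append any column of norm at most $1$. This gives a subset of $\mathbb R^{n\times(n+1)}$ of volume $Nn^{-n^2}e^{O(n^2)}$. The map $X\mapsto XX^\top$ sends it into a ball of constant radius in the symmetric matrices, which has volume $n^{-n^2/2}e^{O(n^2)}$.

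By the Wishart change of variables (Muirhead, 1982, Theorem 2.1.14), this map sends Lebesgue measure on $\mathbb R^{n\times(n+1)}$ to a measure with *constant* density on the positive definite cone. The constant is
$$e^{O(n^2)}\Big/\prod_{j=2}^{n+1}\mathrm{Gamma}(j/2)=n^{-n^2/4}e^{O(n^2)}.$$
Hence $Nn^{-n^2}\le n^{-3n^2/4}e^{Cn^2}$. ∎

### B.1 Proof of Lemma 3

Let $h=\lceil C\log T\rceil$. For $t\ge h$, put $x'_t=\sum_{i<h}(A^*)^i\eta_{t-i}$, and define $Z'_{t,k}$ from $x'$. With probability at least $1-1/(2T)$, all $x_t$ and $x'_t$ have squared norm at most $b=C(n+\log T)$. Since $x_t-x'_t=(A^*)^hx_{t-h}$, Lemma 1 then gives $\|Z_{t,k}-Z'_{t,k}\|_F\le1$. It also gives $\|\mathbb EZ'_{t,k}-\mu_k(A^*)\|_F\le1$.

A Gaussian vector $w\sim\mathcal N(0,\Sigma)$ satisfies $\operatorname{Var}(w^\top Hw)\le2\|\Sigma\|^2\|H\|_F^2$. Thus $\operatorname{Cov}(Z'_{t,k})\preceq CI$. Within a residue class of $t$ modulo $h+\ell$, the $Z'_{t,k}$ are independent.

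Apply (F2) in each class to the outer products of the centered vectors, setting a term to zero if its norm exceeds $Cb^2$. No term is changed on the event above. By a union bound, with probability at least $1-1/(2T)$ every class, for every $k$, has a sum of norm at most $C(T/h+b^2\log T)$.

The times $t<h$ contribute at most $Chb^2$. The total is therefore at most $C(T+b^2\log^2T)$, which is at most $CT$ because $T\ge n^2\log^2n$. ∎

### B.2 Proof of Lemma 4

Write $X=KW$. Then $\mathcal T(X)=(K[W,M],\,K^{-\top}[W,M^\top])$. Rigidity gives
$$\|\mathcal T(X)\|_F\ge\gamma^2\operatorname{dist}(W,\mathbb RI)\ge\gamma^2\operatorname{dist}(X,\mathbb RK). \tag{B.3}$$

The projections in `Root` are onto convex sets containing the true values. So $\hat M,\hat D,\hat D^{-1}$ are spectrally bounded and lie within $C\delta$ of $M,D,D^{-1}$. Consequently, each component of $(\hat{\mathcal T}-\mathcal T)(X)$ is a sum of boundedly many terms $UXU'$. In each term, one of $U,U'$ has Frobenius norm at most $C\delta$ and the other has spectral norm at most $C$. The two matrix constraints in (P1) imply
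$$\mathbb E\|(\hat{\mathcal T}-\mathcal T)(X)\|_F^2\le C\delta^2$$
for every feasible $X$.

The constant matrix $X=K$ is feasible and has $\mathcal T(K)=0$. So the optimal value is at most $C\delta^2$. Let $\Pi^\perp$ project onto the orthogonal complement of $K$. By (B.3), every optimal $\Psi$ satisfies
$$\operatorname{Tr}(\Pi^\perp\Psi)\le C_1\delta^2,\qquad\operatorname{Tr}\Psi\ge\gamma^2n.$$

If $C_1\delta^2\ge\gamma^2n/2$, the claim follows from $d_\pm(\hat A,A)\le C\sqrt n$. Otherwise, the top eigenvalue of $\Psi$ is at least $\gamma^2n/2$, and hence $\|\Pi^\perp V\|_F\le C\delta/\sqrt n$. Also $|\operatorname{Tr}\hat D-\|K\|_F^2|\le C\delta\sqrt n$. Thus $(\operatorname{Tr}\hat D)^{1/2}V$ is within $C\delta$ of $K$ or $-K$. Clipping is a nearest-point map onto a set containing $\pm K$, so it at most doubles this distance. Lemma 1 gives the first claim.

For (B.1), use $\mu_k(B)$ as the input, where $B=A(K')$. The constant matrix $X=K'$ is optimal, with value zero, and produces the output $\pm B$. The first claim holds for every optimal solution, so it applies to this one. ∎

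## Appendix C. Proofs of the lower bounds

Suppose that $L$ systems are pairwise at least $2c\sqrt n$ apart and can all produce the same law of observations. A list of fewer than $L$ matrices misses at least one of them by $c\sqrt n$. So one system is missed with probability at least $1/L$. If each law is only within total variation $1/(2L)$ of a common law, this probability is at least $1/(2L)$.

For large $n$, independent random signs give any fixed number of diagonal sign matrices $U_i$ that pairwise differ in between $n/4$ and $3n/4$ entries.

**Proof of Theorem 1(b).** Let $A_i=U_i/2\in\mathcal W_\gamma$ for $i\le L$. These systems have the same $A_i^2$ and the same $I+A_iA_i^\top$. Their states at even times therefore have the same law.

Split the odd times into $L$ equal classes. Draw the even states from their common law. Then draw each state in class $i$ from its conditional law under $A_i$, given its two neighbours. If $A^*=A_i$, the adversary produces exactly this process by redrawing the odd states outside class $i$. This changes $\frac T2(1-1/L)\le\epsilon T$ states. ∎

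**Proof of Theorem 3(b).** Apply Theorem 4 with $K_0=U_i/2$ and $\sigma=1/24$, choosing realizations with $\|G\|\le3\sqrt n$. By Lemma 1, this gives $A_1,\dots,A_m\in\mathcal R_{\gamma_0,\ell}$ such that the $2m$ systems $\pm A_i$ are pairwise at distance of order $\sqrt n$. The class is closed under negation.

If $m=1$, use the preceding construction with the two systems $\pm A_1$. It changes $T/4$ states.

If $m\ge2$, list the odd times in increasing order, followed by the even times in increasing order. Cut this list into equal consecutive pieces $I_1,\dots,I_m$. The reference process shows, on each $I_i$, the states of an independent trajectory of $A_i$. If $A^*=\pm A_i$, the adversary keeps $I_i$ and simulates the other pieces. This changes $(1-1/m)T\le\epsilon T$ states.

If all times in $I_i$ have the same parity, then $(x_t)_{t\in I_i}$ has the same law under $A_i$ and $-A_i$. The only other case is the middle piece for odd $m$. It consists of early even times and late odd times, separated by a gap of length $q\ge T/3$. The two laws differ only in the transition across this gap, which has mean $\pm A_i^qx_s$ and a common covariance $\succeq I$. Their total variation distance is at most $\mathbb E\|A_i^qx_s\|_F\le C\sqrt n\,e^{-cT}\le1/(4m)$. ∎

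**Proof of Theorem 2(b).** Draw $A^*$ uniformly from $\mathcal B=\{A:\|A\|\le an^{-1/4}\}$, where $a\le1/2$ is a small constant. On this set, (2.1) gives $\|K\|\le\|A\|$, so $\mathcal B\subset\mathcal A_\gamma$. A standard Gaussian matrix has density at most $1$, and has norm at most $3\sqrt n$ with probability at least $1/3$. Rescaling gives $\operatorname{vol}\mathcal B\ge n^{-3n^2/4}e^{-Cn^2}$.

The adversary sets all odd states to zero. It then successively couples each even state, maximally given the preceding even states and outputs, with a $\mathcal N(0,I)$ vector. The resulting even observations are i.i.d., whatever $A^*$ is. The conditional law of $x_{t+2}$ is $\mathcal N((A^*)^2x_t,\ I+A^*A^{*\top})$. By Pinsker's inequality, this state is changed with probability at most
$$\|A^*A^{*\top}\|_F+\mathbb E\|(A^*)^2x_t\|_F\le3a^2.$$
For small $a$, Markov's inequality shows that more than $(\epsilon-1/2)T$ even states are changed with probability at most $1/4$. In that case, the adversary leaves the trajectory untouched.

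The success probability is therefore at most $1/4+Ln^{-n^2}e^{Cn^2}/\operatorname{vol}\mathcal B$. Requiring it to be at least $1/2$ proves the claim. ∎

## Appendix D. Proof of Theorem 4

Let $K=K_0+\sigma G/\sqrt n$. With probability at least $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$, and then the singular values of $K$ lie in $[\sigma,1-\sigma]$. By a union bound, it suffices to bound $g(M)$ for $M=K^k$ and one fixed $k\le\ell$. Set
$$c_1=\frac1{8(k+1)},\qquad\theta=\frac{c_1}4.$$

Call a contraction $K$ *$\tau$-regular* if the following holds for $N=K$ and $N=K^\top$. For every $r\le n$ and all contractions $C_0,\dots,C_{k-1}\in\mathbb R^{r\times r}$ with $C_{k-1}=I$, the operator
$$X\mapsto\sum_{j<k}N^jXC_j\qquad\text{on }\mathbb R^{n\times r} \tag{D.1}$$
has at most $\theta nr$ singular values below $\tau$.

A *complex structure* will mean a skew-symmetric matrix with $2\lfloor n/2\rfloor$ singular values equal to $1$. For suitable constants $\tau,\omega>0$, each of the following holds with probability at least $1-e^{-cn}$.

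**Lemma 5.** *$K$ is $\tau$-regular.*

**Lemma 6.** *$\|[P,M]\|_F\ge\omega\sqrt r$ for every orthogonal projection $P$ of rank $r\le c_1n$.*

**Lemma 7.** *$\|[X,M]\|_F\ge\omega\sqrt n$ for every complex structure $X$, and for every $X=I-2P$ with $P$ an orthogonal projection of rank between $c_1n$ and $n/2$.*

We first deduce the theorem. If $X_s$ and $X_a$ are the symmetric and skew parts of $X$, then
$$\|[X,M]\|_F^2+\|[X,M^\top]\|_F^2=2\|[X_s,M]\|_F^2+2\|[X_a,M]\|_F^2.$$
So the two parts can be treated separately.

**Symmetric part.** Let $X$ be symmetric and traceless, with eigenvalues $a_i$. In its eigenbasis,
$$\|[X,M]\|_F^2=\sum_{i<j}w_{ij}(a_i-a_j)^2,\qquad w_{ij}=|M_{ij}|^2+|M_{ji}|^2. \tag{D.2}$$
This graph has degrees at most $2$. The weight of a cut is $\|[P,M]\|_F^2$ for the corresponding coordinate projection $P$. Lemmas 6 and 7 give expansion at least $\omega^2/4$. By (F3), $\|[X,M]\|_F\ge g_0\|X\|_F$ with $g_0=\omega^2/8$.

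**Skew part.** Let $X$ be skew with $\|X\|_F=1$, and put $\delta=\|[X,M]\|_F$. Formula (D.2), applied in an eigenbasis of the Hermitian matrix $\mathrm iX$, shows that $|X|=(X^\top X)^{1/2}$ satisfies $\|[|X|,M]\|_F\le\delta$. By the symmetric case, $\||X|-aI\|_F\le\delta/g_0$ for $a=\operatorname{Tr}|X|/n$. In particular, $a\sqrt n\ge1-\delta/g_0$.

The real normal form gives $X=J|X|$ for a complex structure $J$. Hence $\|X-aJ\|_F\le\delta/g_0$, and Lemma 7 yields
$$\omega(1-\delta/g_0)\le a\|[J,M]\|_F\le\delta+2\delta/g_0 .$$
So $\delta$ is bounded below by a positive constant. This proves Theorem 4. ∎

In the remaining proofs, $\omega$ is chosen last, and the constants $C$ do not depend on it.

### D.1 Proof of Lemma 5

For $k=1$, the operator (D.1) is the identity. Assume $q=k-1\ge1$.

**A determinant bound.** Fix $z\in\mathbb C$. We have $|\det(K-zI)|=\prod_jd_j$, where $d_j$ is the distance of column $j$ from the complex span of the earlier columns. Condition on those columns. Let $\Pi$ be a complex orthogonal projection of rank $p=n-j+1$ that annihilates them.

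The matrix $\operatorname{Re}\Pi$ has spectrum in $[0,1]$, trace $p$ and rank at most $2p$. So at least $p/2$ of its eigenvalues are at least $1/4$. Consequently, $d_j$ stochastically dominates $\frac{\sigma}{2\sqrt n}\chi_{\lceil p/2\rceil}$, and the conditional expectation of $d_j^{-1/2}$ is at most $C(n/p)^{1/4}$.

Multiplying these bounds gives $\mathbb E|\det(K-zI)|^{-1/2}\le C^n$. By Markov's inequality, there is $c_0=c_0(\sigma)>0$ such that
$$|\det(K-zI)|\ge c_0^n \tag{D.3}$$
with probability at least $1-e^{-n}$. Assume from now on that $\|K\|\le1$, and that (D.3) holds on a fixed finite $\tau$-net of the disc $|z|\le k$.

**Linearization.** Given $X$, put $Y=[X\ \ NX\ \cdots\ N^{q-1}X]$. Let $F$ be the $qr\times qr$ block companion matrix with identities on the subdiagonal and last block column $(-C_0,\dots,-C_{q-1})$. Then $\|F\|\le k$, $\|Y\|_F\ge\|X\|_F$, and
$$NY-YF=\Big[0\ \cdots\ 0\ \ \sum_{j<k}N^jXC_j\Big].$$
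So if (D.1) has $s$ singular values below $\tau$, the operator $Y\mapsto NY-YF$ has at least $s$.

Triangularize $F$ unitarily over $\mathbb C$, and move each diagonal entry to the net. This gives $F'$ with $\|F-F'\|\le\tau$ and eigenvalues $z_1,\dots,z_{qr}$ in the net. The operator $Y\mapsto NY-YF'$ has norm at most $k+2$, at least $s$ singular values below $2\tau$, and determinant $\prod_i\det(K-z_iI)$. Hence
$$c_0^{nqr}\le(2\tau)^s(k+2)^{nqr}.$$
For a sufficiently small constant $\tau$, this forces $s\le\theta nr$. ∎

### D.2 Proof of Lemma 6

Suppose that $K$ is $\tau$-regular and that $\|[P,M]\|_F<\omega\sqrt r$ for some $P$ of rank $r\le c_1n$. Use a spectral-norm $\omega$-net of the orthonormal $n\times r$ frames. It lets us replace $P$ by one of at most $(3/\omega)^{nr}$ fixed projections, with $\|[P,M]\|_F\le5\omega\sqrt r$.

Write matrices in blocks according to $P$ and $I-P$. Induction on $k$ gives
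$$M_{21}=\sum_{j<k}K_{22}^jK_{21}C_j,\qquad M_{12}^\top=\sum_{j<k}(K_{22}^\top)^jK_{12}^\top C_j^\top,\qquad C_j=(K^{k-1-j})_{11}.$$
Here $C_{k-1}=I$. Replace the other $C_j$ by points of a spectral-norm $\omega$-net of the contractions. There are at most $(3/\omega)^{kr^2}$ choices. The two sums become $\mathcal L(K_{21})$ and $\mathcal L'(K_{12}^\top)$, where the linear maps $\mathcal L,\mathcal L'$ depend only on $K_{22}$ and the net points. Since $\|K_{21}\|_F,\|K_{12}\|_F\le\sqrt r$,
$$\|\mathcal L(K_{21})\|_F,\ \|\mathcal L'(K_{12}^\top)\|_F\le(k+5)\omega\sqrt r. \tag{D.4}$$

The conditions $K_{12}K_{22}^jX=0$ for $j<k-1$ define a subspace of codimension at most $kr^2$. On it, $\mathcal L(X)$ agrees with (D.1) applied to $X$ padded with $r$ zero rows. By regularity, $\mathcal L$ has at least
$$(n-r)r-kr^2-\theta nr\ge\tfrac34nr$$
singular values of size at least $\tau$. The same holds for $\mathcal L'$.

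For fixed net points, this last property depends only on $K_{22}$. Condition on any $K_{22}$ that has it. The blocks $K_{21}$ and $K_{12}$ are still independent Gaussian matrices with entry variance $\sigma^2/n$. By (F1), the event (D.4) has probability at most $(C\omega)^{3nr/2}$.

There are at most $(3/\omega)^{9nr/8}$ choices of net points. The total probability is thus at most $(C\omega^{3/8})^{nr}$, which is at most $e^{-nr}$ for small $\omega$. Sum over $r$ and use Lemma 5. ∎

### D.3 Proof of Lemma 7

Let $\mathcal O$ be either the set of reflections $I-2P$ with $P$ of a fixed rank $r\in[c_1n,n/2]$, or the set of complex structures. Put $d=r(n-r)$ in the first case and $d=n^2/4$ in the second. Then $d\ge2\theta n^2$. For $X\in\mathcal O$, the singular values of $Y\mapsto[X,Y]$ are the distances between pairs of eigenvalues of $X$. At least $2d$ of them are at least $1$.

**A net for $\mathcal O$.** We claim that $\mathcal O$ has an $\omega\sqrt n$-net of size at most $C^{n^2}\omega^{-d}$.

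First take reflections, or complex structures with $n$ even. Split $\mathcal O$ into $C^{n^2}$ pieces of spectral diameter at most $1/4$. Let $X_1,X,X'$ lie in one piece, and put $\Delta=X-X'$. Since $X\Delta+\Delta X'=X^2-X'^2=0$, we have $\|X_1\Delta+\Delta X_1\|_F\le\|\Delta\|_F/2$. So the component of $\Delta$ that anticommutes with $X_1$ has norm at least $\frac34\|\Delta\|_F$.

The symmetric, respectively skew, matrices that anticommute with $X_1$ form a space of dimension $r(n-r)$, respectively $n(n-2)/4$. Packing in this space bounds an $\omega\sqrt n$-separated subset of the piece by $(C/\omega)^d$. For odd $n$, each complex structure is a corner of one in dimension $n+1$, where the corresponding dimension is $(n^2-1)/4\le d$. This proves the claim.

**A small-ball bound.** Split the contractions into $C^{n^2}$ cells of spectral diameter at most $\tau/(4k^2)$. Fix a net point $X$ and a cell containing a $\tau$-regular matrix $K_1$. The map
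$$\mathcal L(\Delta)=\sum_{j<k}K_1^j\Delta K_1^{k-1-j}$$
has the form (D.1) with $r=n$. Hence there is a subspace $E$, of dimension at least $2d-\theta n^2\ge3d/2$, on which $\|[X,\mathcal L(\Delta)]\|_F\ge\tau\|\Delta\|_F$.

For $K',K''$ in the cell, telescoping gives
$$\|K'^k-K''^k-\mathcal L(K'-K'')\|_F\le\tfrac\tau4\|K'-K''\|_F.$$
If also $K'-K''\in E$, then $\|[X,K'^k-K''^k]\|_F\ge\frac\tau2\|K'-K''\|_F$.

Consider the matrices $K'$ in the cell with $\|[X,K'^k]\|_F\le3\omega\sqrt n$. By the last inequality, they meet each translate of $E$ in a set of diameter at most $12\omega\sqrt n/\tau$. Condition on the component of $K$ orthogonal to $E$. By (F1), $K$ is such a matrix with probability at most $(C\omega)^{3d/2}$.

If $K$ is $\tau$-regular and violates the lemma on $\mathcal O$, this event occurs for some cell and some net point. A union bound gives probability at most $C^{n^2}\omega^{d/2}$, which is at most $e^{-n^2}$ for small $\omega$. Sum over the at most $n$ choices of $\mathcal O$ and use Lemma 5. ∎
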